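# Systems of Elementary Monotonic Relations with a General Coupling

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A *complete increasing curve* is a subset $\Gamma$ of the plane which is maximal among the sets totally ordered by the coordinatewise ordering. We call it simply a *curve*. By a *line* we mean a straight line which is a curve, so that it is horizontal, vertical or of positive slope. The projections of $\Gamma$ on the two axes are intervals $I$ and $I^*$, its domain and range, and their product $B(\Gamma)=I\times I^*$ will be called the *box* of $\Gamma$. The box need not be closed.

Each curve is the graph of the subdifferential of a closed proper convex function $f$ on $R$ [1, Section 2]. If $f^*$ is the conjugate of $f$, the *gap function*

$$g(x,y)=f(x)+f^*(y)-xy \tag{1.1}$$

has values in $[0,+\infty]$ and vanishes exactly on $\Gamma$.

Let curves $\Gamma_1,\dots,\Gamma_N$ be given, with gap functions $g_i$. Write points of $R^{2N}$ as $z=(z_1,\dots,z_N)$ with $z_i=(x_i,y_i)$, or as $z=(x,y)$. Let $C$ be a nonempty subset of $R^{2N}$, the *coupling*. We study two problems:

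(A) Find $z\in C$ with $z_i\in\Gamma_i$ for all $i$.

(B) Minimize $G(z)=g_1(z_1)+\cdots+g_N(z_N)$ over $C$.

A point $p\in C$ is *feasible* if $p_i\in B(\Gamma_i)$ for all $i$. We say that $C$ has the *existence property* if, for every choice of the curves, (A) has a solution whenever there is a feasible point.

Rockafellar's Existence Theorem [1, Theorem 3], which extends Minty's theorem on networks [2], says that $C=K\times K^\perp$ has this property for every subspace $K$ of $R^N$. We shall replace $K\times K^\perp$ by an arbitrary closed set, and determine exactly when the property holds together with a linear bound, uniform in the curves, on the distance from a feasible point to a solution.

For a plane vector $q=(a,b)$ put

$$|q|=|a|+|b|,\qquad \pi(q)=ab,\qquad m(q)=\min\{|a|,|b|\}.$$

On $R^{2N}$ we use the norm $\|z\|=\max_i|z_i|$. The Euclidean norm is written $\|z\|_2$. The *deviation* of $q$ from $\Gamma$ is the extent of the part of $\Gamma$ which is not comparable with $q$:

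$$d(q,\Gamma)=\sup\{|q'-q| : q'\in\Gamma,\ \pi(q'-q)<0\},\qquad \sup\emptyset=0. \tag{1.2}$$

It is zero exactly on $\Gamma$. We shall see that it is finite exactly on $B(\Gamma)$, where it is at most the sum of the horizontal and vertical distances to $\Gamma$. Set $d(p)=\max_i d(p_i,\Gamma_i)$.

A vector $n=(n_1,\dots,n_N)$ is a *normal* to $C$ at $w\in C$ if, for some $\rho>0$,

$$n\cdot(z-w)\le\rho\|z-w\|_2^2\qquad\text{for all }z\in C. \tag{1.3}$$

These are the proximal normals; for convex $C$ they are the usual outward normals. Put

$$\mu_+(n)=\sum_{\pi(n_i)>0}m(n_i),\qquad \mu_-(n)=\sum_{\pi(n_i)<0}m(n_i).$$

Our main result assumes neither convexity nor monotonicity of the coupling.

**THEOREM 1.** (Existence Theorem.) *Let $C$ be closed and let $\kappa\ge1$. The following are equivalent.*

(a) *For all curves $\Gamma_i$ and every feasible point $p$, problem* (A) *has a solution $z$ with $\|z-p\|\le\kappa\,d(p)$.*

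(b) *The same is true whenever all the $\Gamma_i$ are lines.*

(c) *Every normal $n$ to $C$ satisfies $\mu_-(n)\le\kappa\,\mu_+(n)$.*

The constant is the same in the three conditions, so (c) also identifies the best $\kappa\ge1$. For polyhedral couplings it reduces to a condition on signs:

(S) If $n$ is a normal to $C$ and $\pi(n_i)\le0$ for all $i$, then $\pi(n_i)=0$ for all $i$.

**THEOREM 2.** (Sign Theorem.) *If $C$ is a finite union of convex polyhedra, the conditions of Theorem 1 hold for some $\kappa$ if and only if* (S) *holds. If $C$ is a single convex polyhedron, for instance a subspace of any dimension,* (S) *is also necessary and sufficient for the existence property.*

The normals to $K\times K^\perp$ form $K^\perp\times K$. They satisfy $\sum\pi(n_i)=0$, and hence (S). Rockafellar's theorem follows, with a bound whose constant depends only on $K$.

**THEOREM 3.** (Gap Theorem.)

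(a) *If $C$ has the existence property and $G$ is finite somewhere on $C$, the infimum in* (B) *is zero. It is attained if and only if there is a feasible point.*

(b) *If $C$ satisfies the conditions of Theorem 1, every local minimizer in* (B) *at which $G$ is finite solves* (A).

(c) *If $C$ is a convex polyhedron violating* (S), *there are lines $\Gamma_i$ for which* (B) *has a finite positive minimum.*

On $K\times K^\perp$ one has $G=\sum f_i(x_i)+\sum f_i^*(y_i)$. Thus (a) extends the duality relation of [1, Theorem 4] in the case where each of the two programs has a point of finite value.

In general the existence property is weaker than the conditions of Theorem 1. For $N=1$, the set $\{x+y=0\}\cup\{(1,1)\}$ meets every curve, yet every vector is a normal at its isolated point. We do not characterize the existence property alone for all closed sets, but we do so for two large classes.

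**THEOREM 4.** (Convex Couplings.) *A convex set $C$ has the existence property if and only if, for every $p\in C$, $\sigma\in\{-1,1\}^N$ and $r>0$, there is a $z\in C$ with*

$$z_i-p_i=\sigma_i(\xi_i,-\eta_i),\qquad \xi_i,\eta_i\ge0,\qquad \xi_i+\eta_i\ge r\qquad(i=1,\dots,N). \tag{1.4}$$

Call $C$ *column sufficient* if, for $z,w\in C$, the inequalities $\pi(z_i-w_i)\ge0$ can hold for all $i$ only when all are equalities. This is true of

$$C_T=\{(x,y): -y\in T(x)\} \tag{1.5}$$

for every monotone operator $T$ on $R^N$. A *decreasing curve* is the reflection of a curve in the horizontal axis.

**THEOREM 5.** (Reduction Theorem.) *For a column sufficient set $C$, the following are equivalent.*

(a) *$C$ has the existence property.*

(b) *Feasibility implies solvability of* (A) *whenever each $\Gamma_i$ is a line of slope $0$, $1$ or $\infty$.*

(c) *For each $k$ and all curves $\Gamma_j$, $j\ne k$, the set*

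$$\Delta_k=\{z_k: z\in C,\ z_j\in\Gamma_j\text{ for }j\ne k\} \tag{1.6}$$

*is empty or a decreasing curve.*

Several lines of earlier work bear on these results. The duality theory of [1] was carried over to functions of vector blocks, under closedness assumptions, by Bertsekas [3] and by Boţ and Csetnek [4]. Their coupling is still a pair of complementary subspaces. Existence questions for networks were pursued by Desoer and Wu [5], and for equations with a diagonal increasing nonlinearity and a $P_0$-matrix by Sandberg and Willson [6].

Condition (S) comes from linear complementarity. For a matrix $T$ in (1.5) it is the *row sufficiency* of Cottle, Pang and Venkateswaran [7]. They showed that it characterizes when Kuhn–Tucker points of the associated quadratic programs solve the complementarity problem, so that feasibility implies solvability. Gowda [8] developed row sufficiency for polyhedral constraints. These results concern the curve consisting of two half-axes, and they are the models for Theorems 2 and 3(b). The inequality in Theorem 1(c) resembles the one defining the $P_*$-matrices of [9], with minima in place of products.

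Recently Li, Rockafellar and Sun [10] proved that a nonempty projected slice of a piecewise polyhedral maximal monotone operator is again maximal monotone. In our terms, they eliminate variables along horizontal lines. We shall obtain the same conclusion for arbitrary curves.

The choice of steps in the proof of Theorem 1 is the aiming device of Blackwell [11], known in control theory as proximal aiming [12, Chap. 4]. We combine it with a deformation of the curves adapted to (1.2). The proof of Theorem 5 uses the idea, found in [1, 2], of reducing a system to one pair of variables.

Section 2 contains the facts needed about a single curve, and Section 3 proves Theorems 1–5. Section 4 verifies the conditions of Theorem 1 for piecewise polyhedral maximal monotone operators and for piecewise affine maps with row sufficient pieces.

## 2. Increasing Curves in the Plane

For $q=(a,b)$ introduce Minty's coordinates $s(q)=a+b$ and $t(q)=a-b$. Then

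$$|q|=\max\{|s|,|t|\},\qquad 4\pi(q)=s^2-t^2.$$

A set is therefore totally ordered exactly when it is the graph $t=\varphi(s)$ of a nonexpansive function on a subset of $R$. Such a function has a nonexpansive extension to $R$. Hence the curves are the graphs of the nonexpansive functions $\varphi:R\to R$. Likewise, the decreasing curves are the graphs $s=\psi(t)$ of such functions.

For $r\ge0$, definition (1.2) now reads

$$d(q,\Gamma)\le r\iff |\varphi(s)-t(q)|\le\max\{r,|s-s(q)|\}\ \text{ for all }s. \tag{2.1}$$

**LEMMA 1.** *If $d(q,\Gamma)\le r<\infty$, then $\Gamma$ contains points $q+(h,0)$ and $q+(0,k)$ with $|h|,|k|\le r$. Conversely, if $\Gamma$ contains $q+(h,0)$ and $q+(0,k)$, then $d(q,\Gamma)\le|h|+|k|$. In particular, $d(q,\Gamma)$ is finite if and only if $q\in B(\Gamma)$.*

PROOF. Translate $q$ to the origin. By (2.1), both $\varphi$ and $-\varphi$ map $[-r,r]$ into itself. Their fixed points give the two required points of $\Gamma$. Conversely, let $(x,y)\in\Gamma$ with $xy<0$. The inequalities $(x-h)y\ge0$ and $x(y-k)\ge0$ give $|x|\le|h|$ and $|y|\le|k|$. ∎

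For a line of positive slope not containing $q$, the points considered in (1.2) form the open segment between $q+(h,0)$ and $q+(0,k)$. In that case

$$d(q,\Gamma)=\max\{|h|,|k|\}. \tag{2.2}$$

The following consequence is also contained in [1].

**COROLLARY.** *A curve and a decreasing curve meet if their boxes meet.*

PROOF. Put the origin in both boxes. For large $r$, the corresponding functions $\varphi$ and $\psi$ map $[-r,r]$ into itself. A fixed point of $\psi\circ\varphi$ gives a common point. ∎

We write $\operatorname{med}$ for the middle one of three numbers. The median of three nonexpansive functions on a metric space is nonexpansive.

**LEMMA 2.** *If $d(p,\Gamma)\le r<\infty$, there are curves $\Gamma^\tau$, $0\le\tau\le r$, such that $p\in\Gamma^0$, $\Gamma^r=\Gamma$, and*

$$d(q,\Gamma^{\tau'})\le|\tau'-\tau|\qquad\text{for every }q\in\Gamma^\tau. \tag{2.3}$$

PROOF. Take $p=0$, and let $\Gamma^\tau$ be the graph of

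$$\varphi^\tau(s)=\operatorname{med}\bigl(-\max\{\tau,|s|\},\ \varphi(s),\ \max\{\tau,|s|\}\bigr).$$

Then $\varphi^0(0)=0$, and $\varphi^r=\varphi$ by (2.1). Each of the three entries is nonexpansive in $(s,\tau)$ for the maximum norm, so

$$|\varphi^{\tau'}(s')-\varphi^\tau(s)|\le\max\{|\tau'-\tau|,|s'-s|\}.$$

Thus each $\Gamma^\tau$ is a curve, and (2.3) follows from (2.1). ∎

**LEMMA 3.** *Let $d(q,\Gamma)\le\varepsilon$, $\kappa\ge1$, and $n=(u,v)\in R^2$. There is a $q'\in\Gamma$ with $|q'-q|\le\kappa\varepsilon$ and*

$$n\cdot(q'-q)\le\begin{cases}\varepsilon\,m(n)&\text{if }uv\le0,\\ -\kappa\varepsilon\,m(n)&\text{if }uv>0.\end{cases}$$

PROOF. Take $q=0$. If $uv\le0$, use the point $(h,0)$ of Lemma 1 when $|u|\le|v|$, and the point $(0,k)$ otherwise.

If $uv>0$, let $q'=(x,y)$ be the point of $\Gamma$ with $s=-\kappa\varepsilon\operatorname{sgn}u$. Since $\kappa\ge1$, (2.1) gives $|t|\le|s|$ there. Hence $|q'|=\kappa\varepsilon$, and each of $x,y$ is zero or opposite in sign to $u$ and $v$. Therefore $n\cdot q'=-|ux|-|vy|\le-\kappa\varepsilon\,m(n)$. ∎

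The remaining lemmas concern the gap function and are needed only for Theorem 3. The reflection $q\mapsto-q$ replaces $\Gamma$ by the curve $-\Gamma$ and $g(q)$ by $g(-q)$. We refer to this as *symmetry*.

**LEMMA 4.** *Let $g(a,b)<\infty$, $(\bar a,\bar b)\in\Gamma$, $a\le x\le\bar a$ and $b\ge y\ge\bar b$. Then*

$$g(x,y)\le g(a,b)-(x-a)(y-\bar b)-(b-y)(\bar a-x). \tag{2.4}$$

PROOF. Put $\xi=x-a$ and $\eta=b-y$. The convex function $\lambda\mapsto f(\lambda)-\bar b\lambda$ is least at $\bar a$, so $f(x)-f(a)\le\bar b\xi$. Similarly $f^*(y)-f^*(b)\le-\bar a\eta$. Add these inequalities to the identity $ab-xy=x\eta-y\xi-\xi\eta$, and use $\xi\eta\ge0$. ∎

**LEMMA 5.** *If $g(p)<\infty$ and $\varepsilon>0$, there is a curve $\Gamma'$ such that $p\in B(\Gamma')$ and $g\le2\varepsilon$ on $\Gamma'$.*

PROOF. Let $p=(a,b)$. By conjugacy, $\inf_y g(a,y)=\inf_x g(x,b)=0$. Choose points $(a,b')$ and $(a',b)$ at which $g\le\varepsilon$. If they are comparable, let $Q$ consist of these points. If not, then $(a-a')(b'-b)<0$, and

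$$g(a,b)+g(a',b')=g(a,b')+g(a',b)+(a-a')(b'-b)<2\varepsilon.$$

In this case let $Q=\{p\}$. Either way, $Q$ is totally ordered, $g\le2\varepsilon$ on $Q$, and every curve containing $Q$ has $p$ in its box.

Put

$$\alpha(s)=\max_{q\in Q}\{t(q)-|s-s(q)|\},\qquad \beta(s)=\min_{q\in Q}\{t(q)+|s-s(q)|\}.$$

Because $Q$ is totally ordered, $\alpha\le\beta$, and both functions equal $t(q)$ at $s(q)$ for $q\in Q$. The graph $\Gamma'$ of $\operatorname{med}(\alpha,\varphi,\beta)$ is therefore a curve containing $Q$.

Let $z\in\Gamma'\setminus\Gamma$. By symmetry we may assume $t(z)<\varphi(s(z))$, so that $z+(c,-c)\in\Gamma$ for some $c>0$. Then $t(z)=\beta(s(z))$, and hence $t(z-q)=|s(z-q)|$ for some $q\in Q$. This gives $z=q+(\xi,-\eta)$ with $\xi,\eta\ge0$. Lemma 4 yields $g(z)\le g(q)\le2\varepsilon$. ∎

**LEMMA 6.** *If $p\in\Gamma$, there is a curve $\Gamma'$ through $p$ on which $g(z)=o(|z-p|)$ as $z\to p$.*

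PROOF. The curve $\Gamma'=\Gamma$ will do, since $g$ vanishes on it. ∎

## 3. Proofs of the Basic Theorems

PROOF OF THEOREM 1. Clearly (a) implies (b).

Assume (b). Let $n$ be a normal at $w\in C$, with $n_i=(u_i,v_i)$, and let $\varepsilon>0$. We choose lines as follows. If $u_iv_i<0$, let $\Gamma_i$ be given by

$$n_i\cdot(z_i-w_i)=\varepsilon\,m(n_i). \tag{3.1}$$

This line has positive slope, and $d(w_i,\Gamma_i)=\varepsilon$ by (2.2). If $u_iv_i\ge0$, let $\Gamma_i$ be the horizontal line through $w_i$ when $|u_i|\le|v_i|$, and the vertical one otherwise. On this line,

$$|n_i\cdot(z_i-w_i)|=m(n_i)\,|z_i-w_i|.$$

The point $w$ is feasible, with $d(w)\le\varepsilon$, and every solution $z$ of (A) for these lines satisfies

$$n\cdot(z-w)\ge\varepsilon\mu_-(n)-\|z-w\|\,\mu_+(n). \tag{3.2}$$

By (b) there is a solution with $\|z-w\|\le\kappa\varepsilon$. Since $\|\cdot\|_2^2\le N\|\cdot\|^2$, (1.3) gives

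$$\varepsilon\bigl(\mu_-(n)-\kappa\mu_+(n)\bigr)\le\rho N\kappa^2\varepsilon^2.$$

Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we get (c).

Now assume (c). Let $p$ be feasible and put $r=d(p)$, which is finite by Lemma 1. Let $\Gamma_i^\tau$ be the curves of Lemma 2 for $p_i$, $\Gamma_i$ and $r$. Fix a positive integer $M$ and put $\varepsilon=r/M$. Starting from $z^0=p$, we construct points

$$z^k\in\Gamma_1^{k\varepsilon}\times\cdots\times\Gamma_N^{k\varepsilon},\qquad k=0,\dots,M.$$

They need not belong to $C$. Let $\delta_k$ denote the Euclidean distance from $z^k$ to $C$.

Given $z^k$ with $k<M$, choose a Euclidean nearest point $w\in C$ and put $n=z^k-w$. Expanding $\|z^k-z\|_2^2\ge\|n\|_2^2$ for $z\in C$ shows that $n$ is a normal at $w$, with $\rho=1/2$. By (2.3), $d(z_i^k,\Gamma_i^{(k+1)\varepsilon})\le\varepsilon$. Applying Lemma 3 for each $i$, we obtain $z^{k+1}$ with

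$$\|z^{k+1}-z^k\|\le\kappa\varepsilon,\qquad n\cdot(z^{k+1}-z^k)\le\varepsilon\bigl(\mu_-(n)-\kappa\mu_+(n)\bigr)\le0.$$

Consequently

$$\delta_{k+1}^2\le\|n+(z^{k+1}-z^k)\|_2^2\le\delta_k^2+N\kappa^2\varepsilon^2.$$

Since $\delta_0=0$, the last point satisfies

$$z^M\in\Gamma_1\times\cdots\times\Gamma_N,\qquad \|z^M-p\|\le\kappa r,\qquad \delta_M\le\kappa r\sqrt{N/M}. \tag{3.3}$$

As $M\to\infty$, these last points have a cluster point $z$. The curves and $C$ are closed, so $z$ solves (A), and $\|z-p\|\le\kappa r$. ∎

PROOF OF THEOREM 2. Condition (S) says that $\mu_+(n)=0$ implies $\mu_-(n)=0$ for every normal $n$. It therefore follows from Theorem 1(c).

For the converse, let $C$ be the union of polyhedra $P_1,\dots,P_l$. A vector $n$ is a normal at $w$ if and only if $n\cdot(z-w)\le0$ on each $P_j$ containing $w$. Necessity follows by applying (1.3) along segments issuing from $w$. Sufficiency holds because the other $P_j$ lie at positive distance from $w$, so that (1.3) holds on them for large $\rho$.

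A polyhedron has only finitely many normal cones, all polyhedral. Hence the set of all normals to $C$ is a finite union of polyhedral cones. Subdivide these cones by the hyperplanes $u_i=0$, $v_i=0$ and $u_i=\pm v_i$. On each of the resulting closed cones, $\mu_+$ and $\mu_-$ are linear. Take a finite set of generators for each. By (S), some $\kappa\ge1$ satisfies $\mu_-\le\kappa\mu_+$ at all the generators. By linearity the inequality holds at all normals.

Finally, let $C$ be a single convex polyhedron. We have just seen that (S) implies the existence property. If (S) fails, take a normal $n$ at $w$ with $\mu_+(n)=0<\mu_-(n)$, and use the lines of the preceding proof with $\varepsilon=1$. Then $w$ is feasible. By (3.2), a solution $z$ would satisfy $n\cdot(z-w)>0$, which is impossible in the convex set $C$. ∎

PROOF OF THEOREM 3. (a) Let $p\in C$ with $G(p)<\infty$, and let $\varepsilon>0$. Lemma 5 gives curves $\Gamma_i'$ for which $p$ is feasible and on which $g_i\le2\varepsilon$. The existence property then gives $z\in C$ with $G(z)\le2N\varepsilon$. Thus the infimum is zero. The minimizers are the solutions of (A), and these exist exactly when there is a feasible point.

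(b) Suppose that $p\in C$ has $G(p)<\infty$ but does not solve (A). For small $\varepsilon>0$ we define curves $\Gamma_i'$ with $d(p_i,\Gamma_i')\le\varepsilon$. If $p_i\in\Gamma_i$, take $\Gamma_i'=\Gamma_i$, as in Lemma 6. Otherwise $p_i+\sigma_i(c_i,-c_i)\in\Gamma_i$ for some $c_i>0$ and $\sigma_i=\pm1$, and we take

$$\Gamma_i'=p_i+\bigl\{q: t(q)=\sigma_i\max\{\varepsilon,|s(q)|\}\bigr\}. \tag{3.4}$$

Theorem 1 gives $z\in C$ with $z_i\in\Gamma_i'$ and $\|z-p\|\le\kappa\varepsilon$.

For an index of the first kind, $g_i(z_i)=g_i(p_i)=0$. For an index of the second kind,

$$z_i-p_i=\sigma_i(\xi,-\eta),\qquad \xi,\eta\ge0,\qquad\varepsilon\le\xi+\eta\le\kappa\varepsilon.$$

When $\kappa\varepsilon\le c_i/2$, Lemma 4 and symmetry give

$$g_i(z_i)\le g_i(p_i)-\xi(c_i-\eta)-\eta(c_i-\xi)\le g_i(p_i)-c_i\varepsilon/2.$$

There is at least one index of the second kind. Hence $G(z)<G(p)$ at points of $C$ arbitrarily near $p$.

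(c) Use the lines from the end of the proof of Theorem 2. The gap function of a horizontal or vertical line is zero on the line and $+\infty$ elsewhere. The gap function of the line (3.1) is a positive multiple of $\ell_i^2$, where $\ell_i(z)=n_i\cdot(z_i-w_i)-m(n_i)$.

The points of $C$ where $G$ is finite thus form a polyhedron containing $w$. Its image under the affine functions $\ell_i$ is a nonempty polyhedron, which omits the origin because (A) has no solution. A positive definite quadratic form attains a positive minimum on such a set. ∎

PROOF OF THEOREM 4. For necessity, apply the existence property to the curves (3.4) with $\varepsilon=r$. The point $p$ is feasible for them, and every solution satisfies (1.4).

For sufficiency, let $p$ be feasible for curves $t=\varphi_i(s)$. Translate $p$ to the origin and take $r>d(p)$. For each $\sigma$ choose $z^\sigma\in C$ satisfying (1.4), which says that

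$$\sigma_i\,t(z_i^\sigma)\ge\max\{r,|s(z_i^\sigma)|\}. \tag{3.5}$$

For $\lambda\in[-1,1]^N$ form the convex combination

$$z(\lambda)=\sum_\sigma\Bigl(\prod_j\frac{1+\sigma_j\lambda_j}{2}\Bigr)z^\sigma\in C,$$

and put $h_i(\lambda)=t(z_i(\lambda))-\varphi_i(s(z_i(\lambda)))$.

On the face $\lambda_i=1$ only terms with $\sigma_i=1$ occur. Inequality (3.5) is preserved under convex combination, and $|\varphi_i(s)|\le\max\{r,|s|\}$ by (2.1). So $h_i\ge0$ on this face, and similarly $h_i\le0$ on the opposite face. The Poincaré–Miranda theorem [13] states that continuous functions with these signs on the faces of a cube have a common zero. At that zero, $z(\lambda)$ solves (A). ∎

PROOF OF THEOREM 5. By column sufficiency, any two points $q,q'$ of a set $\Delta_k$ satisfy $\pi(q-q')\le0$. Hence $\Delta_k$ is a decreasing curve if and only if it meets every line of slope 1. The box of such a line is the whole plane, so (a) implies (c).

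Assume (c), and let $p$ be feasible for lines as in (b). The horizontal and vertical lines already pass through their points $p_i$. Translate the other lines so that they do too; then (A) has the solution $p$. Now return the translated lines to their places one at a time. When the $k$th line is moved, the current set $\Delta_k$ is nonempty, so it meets every line of slope 1. Solvability is thus preserved at each step, and (b) follows.

Assume (b). Let $E_k$ be the assertion that feasibility implies solvability whenever $\Gamma_j$ is a line of slope $0$, $1$ or $\infty$ for all $j>k$. Then $E_0$ is (b) and $E_N$ is (a).

Suppose $E_{k-1}$ holds, and let $p$ be feasible for curves as in $E_k$. The point $p$ stays feasible if $\Gamma_k$ is replaced by any line of slope 1, or by the horizontal or vertical line through $p_k$. By $E_{k-1}$, the set $\Delta_k$ meets all these lines. It is therefore a decreasing curve whose box contains $p_k$. Since also $p_k\in B(\Gamma_k)$, the Corollary to Lemma 1 shows that $\Delta_k$ meets $\Gamma_k$. This proves $E_k$. ∎

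## 4. Reformulation for Inclusions and Complementarity Problems

For the coupling $C_T$ of (1.5), problem (A) becomes:

(R) Find $x\in R^N$ such that $0\in T(x)+\Gamma_1(x_1)\times\cdots\times\Gamma_N(x_N)$.

Maximal monotonicity of $T$ does not ensure the existence property, as is known from Megiddo's example [14]. For a simple instance, let $T$ be the normal cone operator of the unit disk in $R^2$, and take the lines $y_1=x_1+1$ and $x_2=1$. The point $x=(0,1)$, $y=0$ is feasible. But $x_2=1$ forces $x_1=y_1=0$ in $C_T$, so there is no solution. By Theorem 5, any failure for a monotone operator can be exhibited with lines of slope $0$, $1$ or $\infty$, as it is here.

We shall use Minty's theorem [15]: a monotone operator $T$ on $R^N$ is maximal if and only if $x\mapsto x+T(x)$ is onto. An operator is *piecewise polyhedral* if its graph is a finite union of convex polyhedra.

**THEOREM 6.** *If $T$ is maximal monotone and piecewise polyhedral, then $C_T$ satisfies the conditions of Theorem 1 for some $\kappa$.*

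PROOF. By Theorem 2 it is enough to show that $u\cdot v\ge0$ for every normal $n=(u,v)$. This property of maximal monotone graphs is known [16]; here is a direct argument.

Let $n$ be a normal at $w$. By Minty's theorem, for each $\varepsilon>0$ there is a point $w+(\xi,\eta)\in C_T$ with $\xi-\eta=\varepsilon(u-v)$. Monotonicity gives $\|\xi+\eta\|_2\le\|\xi-\eta\|_2$. Hence $(\xi,\eta)=O(\varepsilon)$, and

$$\begin{aligned}2(u\cdot\xi+v\cdot\eta)&=(u-v)\cdot(\xi-\eta)+(u+v)\cdot(\xi+\eta)\\&\ge\varepsilon\|u-v\|_2\bigl(\|u-v\|_2-\|u+v\|_2\bigr).\end{aligned}$$

By (1.3) the left side is at most a constant times $\varepsilon^2$. Therefore $\|u-v\|_2\le\|u+v\|_2$, that is, $u\cdot v\ge0$. ∎

**COROLLARY.** *Let $T$ be as in Theorem 6, let $1\le k<N$, and let $\Gamma_{k+1},\dots,\Gamma_N$ be arbitrary curves. If some $p\in C_T$ has $p_j\in B(\Gamma_j)$ for all $j>k$, then*

$$\bigl\{\bigl((x_1,\dots,x_k),-(y_1,\dots,y_k)\bigr): z\in C_T,\ z_j\in\Gamma_j\text{ for }j>k\bigr\}$$

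*is the graph of a maximal monotone operator on $R^k$.*

PROOF. For two points $z,w$ as in the formula,

$$\sum_{i\le k}\pi(z_i-w_i)\le-\sum_{j>k}\pi(z_j-w_j)\le0,$$

so the operator is monotone. Given $c\in R^k$, apply the existence property with the lines $x_i-y_i=c_i$ for $i\le k$. This verifies Minty's condition. ∎

When each $\Gamma_j$ is the horizontal axis, this is the maximality assertion of [10, Theorem 3.3].

We next drop monotonicity. Let $F:R^N\to R^N$ be continuous, and affine on each $N$-dimensional cell of a finite polyhedral subdivision of $R^N$. Let $M_1,\dots,M_l$ be its matrices on these cells. A matrix $M$ is *row sufficient* if the inequalities $v_i(M^{\mathsf T}v)_i\le0$ can hold for all $i$ only when all are equalities.

Two known facts are needed. A row sufficient matrix has nonnegative principal minors [7]. A continuous piecewise affine map of the above kind, all of whose matrices have positive leading principal minors, is a homeomorphism of $R^N$ onto itself (Fujisawa and Kuh [17]).

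**THEOREM 7.** *For such a map $F$, the coupling $C_F$ satisfies the conditions of Theorem 1 for some $\kappa$ if and only if every $M_j$ is row sufficient.*

PROOF. The normals to the subspace $L_j=\{(\xi,-M_j\xi):\xi\in R^N\}$ are the vectors $(M_j^{\mathsf T}v,v)$. So (S) for $L_j$ is row sufficiency of $M_j$. These vectors are also normals to $C_F$ over the interior of the $j$th cell, which proves necessity.

For sufficiency, Theorem 2 gives one $\kappa$ for which Theorem 1(a) holds for all the $L_j$. We verify Theorem 1(b) for $C_F$ with this $\kappa$.

Let $p=(x^0,-F(x^0))$ be feasible. Suppose first that all the lines have positive finite slope, so that together they read $y=Dx-e$ with $D$ a positive diagonal matrix. Problem (A) is then the equation $F(x)+Dx=e$. Each $M_j+D$ has positive principal minors, so $F+D$ is a homeomorphism. Put $e^0=F(x^0)+Dx^0$ and

$$x(\tau)=(F+D)^{-1}\bigl(e^0+\tau(e-e^0)\bigr),\qquad z(\tau)=\bigl(x(\tau),-F(x(\tau))\bigr).$$

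Then $z(0)=p$, and $z(1)$ solves (A).

The image of each cell under $F+D$ is a convex polyhedron. Hence $[0,1]$ is covered by finitely many closed intervals, on each of which $z(\tau)$ is affine with a derivative of the form

$$(\xi^j,-M_j\xi^j),\qquad \xi^j=(M_j+D)^{-1}(e-e^0).$$

This vector is the unique solution of (A) for the coupling $L_j$ and the translated lines $\Gamma_i-p_i$, whose equations are $\eta=D\xi-(e-e^0)$. Theorem 1(a), applied at $0\in L_j$, bounds its norm by $\kappa\,d(p)$. Integrating in $\tau$ gives $\|z(1)-p\|\le\kappa\,d(p)$.

If some $\Gamma_i$ are horizontal or vertical, they pass through $p_i$ by feasibility. Approximate them by lines of positive finite slope through $p_i$. This leaves $d(p)$ unchanged, and a cluster point of the corresponding solutions has the required properties. ∎

The complementarity problem corresponds to the curves

$$\Gamma_i=\{(x_i,y_i): x_i\ge0,\ y_i\le0,\ x_iy_i=0\}.$$

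Here a feasible point is given by an $x^0\ge0$ with $F(x^0)\ge0$. If the matrices of the piecewise affine map $F$ are row sufficient, Theorem 7 and Lemma 1 yield an $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x\cdot F(x)=0,$$

$$\max_i\bigl(|x_i-x_i^0|+|F_i(x)-F_i(x^0)|\bigr)\le\kappa\max_i\bigl(x_i^0+F_i(x^0)\bigr).$$

For affine $F$ the existence assertion is that of [7]. The constant depends only on the matrices $M_j$, and the bound of Theorem 1(a) holds with the same constant for all other curves in (R), including those with horizontal or vertical asymptotes.
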